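# Hidden Adversarial Transitions Make Learning with Changing Rewards Exponentially Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodic reinforcement learning has polynomial regret when an unknown set of state-action pairs has adversarial transitions and the rewards are fixed. It also has polynomial regret when the transitions are fixed and the rewards change, even under bandit feedback. We prove that these two guarantees cannot be combined, even if the learner competes only with policies that never touch an adversarial pair.

For horizon $T$, a prime power number $A$ of actions and $(AT)^{O(\log T)}$ states, regret can remain linear for $\Omega(A^{T-2}/T)$ episodes. This essentially matches brute force in a fully adversarial MDP. With two actions and $T^2$ states per stage, regret can remain linear for $\Omega(2^{\sqrt T})$ episodes. In both constructions the episodes are i.i.d., the nominal model and the reward distribution are known, and the trajectory of every policy has exactly its nominal law.

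We also show that polynomial regret returns if, at a constant rate, the learner may inspect one reward that it did not collect. For state spaces as large as in the first construction, this determines the minimax regret at every inspection rate, up to factors polynomial in the size of the MDP and logarithmic in the number of episodes.

## 1 Introduction

A robust policy pays for protection at every transition that is declared uncertain. Lim et al. [2013] showed that this declaration can be left to the learner. In their model, an unknown set $\mathcal F$ of state-action pairs is adversarial and the other pairs are stochastic. Their algorithm trusts each pair until it fails a statistical check. Its regret against the minimax policy that knows $\mathcal F$ is polynomial in the size of the MDP and grows as $\sqrt m$ over $m$ episodes. Guarantees of this kind have since been obtained without knowledge of the uncertainty sets [Appel and Kosoy, 2025, Liu et al., 2026]. In all these works the benchmark is a worst-case value.

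A second line of work fixes the transitions, lets the rewards change, and competes with the best policy in hindsight [Even-Dar et al., 2009]. Regret of order $\sqrt m$ is attainable with unknown transitions and bandit feedback [Jin et al., 2020], and the optimal rate is now known [Li and Tsuchiya, 2026].

If all transitions change as well, regret against the best policy is exponential in the horizon [Tian et al., 2021, Wang et al., 2026]. The known remedies restrict the adversary throughout the MDP, by bounding its total corruption [Jin et al., 2023] or the number of stages at which it acts [Schlisselberg et al., 2026]. The approach of Lim et al. [2013] suggests a different remedy: leave the adversary unrestricted on $\mathcal F$, and give the benchmark credit only for what it earns in the stochastic part of the MDP. The lower bound of Tian et al. [2021] does not apply to this goal, because its good policy runs through the adversarial transitions.

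We show that this goal can be as hard as the fully adversarial problem. If $\mathcal F$ is known, the regret is polynomial. If it is hidden, the learner may have to try essentially every sequence of actions. Our main construction is an MDP whose states are claims about a hidden polynomial, and whose transitions are rounds of the sum-check protocol of Lund et al. [1992]. It uses quasi-polynomially many states. A second construction gives a weaker, stretched-exponential bound with polynomially many states.

We then identify the information that the learner lacks. A polynomial-time variant of the check of Lim et al. [2013] succeeds if the learner can occasionally read one reward off its own trajectory. Our lower bounds show that its dependence on the rate of these readings is optimal, until that rate is so small that brute force takes over.

## 2 Problem setting

An episode has stages $t=0,\dots,T-1$ and starts in a fixed state $s_0$. There are $S$ states per stage and $A\ge2$ actions. A *pair* is a triple $x=(t,s,a)$, and $N=SAT$ is the number of pairs.

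There is an unknown set $\mathcal F$ of adversarial pairs. After a pair $x\notin\mathcal F$, the next state is a fresh draw from a fixed distribution $p(\cdot|x)$. After a pair in $\mathcal F$, the adversary chooses the distribution of the next state, possibly using the history.

Before episode $i$, the adversary also chooses a reward function $r_i\in[0,1]^N$. The learner sees its states and the rewards of the pairs $x^i_0,\dots,x^i_{T-1}$ that it executes. It may randomize and may use its whole history.

After each episode, with probability $\alpha$ and independently of everything else, the learner is granted an *audit*: it may read one entry of $r_i$ of its choice. The case $\alpha=0$ is ordinary bandit feedback.

For a deterministic Markov policy $\pi$, let $\mu^\pi(x)$ be the probability that $\pi$ executes $x$ without having executed a pair of $\mathcal F$ earlier in the episode. This does not depend on the adversary's choices. Define

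$$\Delta_\pi(m)=\sum_{i=1}^m\Big(\langle\mu^\pi,r_i\rangle-\sum_{t=0}^{T-1}r_i(x^i_t)\Big),\qquad \Delta(m)=\max_\pi\Delta_\pi(m),\qquad \bar\Delta(m)=\max_\pi\mathbb E\,\Delta_\pi(m).$$

The benchmark thus treats each adversarial pair as leading to a sink with no reward. Our lower bounds are for $\bar\Delta(m)\le\mathbb E\Delta(m)$, and use only policies that never execute a pair of $\mathcal F$.

Two special cases are known to have polynomial regret.

- If the rewards are fixed and known, the benchmark is the minimax value of Lim et al. [2013], for uncertainty sets that allow a jump to the sink.
- If $\mathcal F$ is known, the learner can simulate the sink and run the algorithm of Jin et al. [2020].

We call an environment *i.i.d.* if each episode uses a Markov kernel and a reward function that are drawn together before it starts, from a fixed distribution and independently of the past. Such an adversary does not react to the learner.

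## 3 Challenges

Consider a coin toss that leads to one of two doors. If the coin is adversarial, its result can be drawn in advance and the reward placed behind the other door. The learner sees a fair coin and no reward. A stochastic coin would find the reward half of the time. The learner cannot detect the correlation, since it never sees behind the other door.

With one stage this is harmless, because the learner can try every coin. To force an exponential search, wrong actions must have lasting effects. But a Markov kernel remembers only the state. A learner that has made a mistake may steer back to the states of the good policy, and from there it can continue through stochastic pairs.

We therefore build an MDP in which such a return is unlikely under every policy. The adversary decides in advance when returns will succeed, at exactly their nominal frequency, and offers a reward only in episodes where none will. The difficulty is that one known MDP must have this property for exponentially many candidate policies at once.

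## 4 Main results

**Theorem 1.** *Let $A$ be a prime power, $T\ge8$ and $\rho=2T/A^{T-2}$. There is a kernel $p$ with $S\le(2AT)^{\log_2T+3}$ such that the following hold for every $m$ and every learner.*

*(i) For every $\alpha\in[0,1]$ there is an i.i.d. environment in which*

$$\bar\Delta(m)\ \ge\ \frac1{128}\min\Big\{m,\ \sqrt{\frac m{2(\alpha+\rho)}}\Big\}.$$

*(ii) If $\alpha=0$, there is an i.i.d. environment in which a policy that avoids $\mathcal F$ earns at least $1/4$ per episode in expectation, while the learner earns nothing in all $m$ episodes with probability at least $1-m\rho$.*

*Both statements hold even if the learner knows $p$ and the distribution of $r_i$. In these environments, the states and actions of every policy have the same joint law as under $p$.*

**Theorem 2.** *For all sufficiently large $T$, the conclusions of Theorem 1 hold with $A=2$, $S\le T^2$ and $\rho=2^{-\sqrt T}$, with the constants $1/128$ and $1/4$ replaced by $1/1152$ and $1/12$.*

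Hence no algorithm with bandit feedback has regret $\mathrm{poly}(S,A,T)\,m^{1-c}$, for any constant $c>0$. In particular, the total corruption in bounds like that of Jin et al. [2023] cannot be replaced by the corruption that the comparator meets. Here the comparator meets none.

**Theorem 3.** *Let $\alpha,\delta\in(0,1]$. The algorithm in Figure 1 knows neither $p$ nor $\mathcal F$, and solves one convex quadratic program of polynomial size per episode. Against every adversary of Section 2, with probability at least $1-\delta$,*

$$\Delta(m)\le16\,SAT^2\sqrt{\frac m\alpha\log\frac{8Nm}\delta}.$$

**Corollary 1.** *Let $A$ be a prime power, $T\ge8$ and $S\ge(2AT)^{\log_2T+3}$. For every $m$ and $\alpha\in[0,1]$, the minimax value $\Delta^*$ of $\bar\Delta(m)$ satisfies*

$$\frac{\Phi}{256A\sqrt T}\le\Delta^*\le25\,SAT^2\sqrt{\log(8Nm^2)}\;\Phi,\qquad\text{where}\quad\Phi=\min\Big\{m,\ \sqrt{\frac m{\alpha+A^{-T}}}\Big\}.$$

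Our last result concerns fixed rewards. In the model of Lim et al. [2013], the adversary cannot foresee the outcome of a stochastic transition. This assumption is essential, even when foresight leaves the minimax value unchanged.

**Corollary 2.** *Let $A,T,S$ be as in Theorem 1. There is a robust MDP of horizon $T+1$, with known fixed rewards, known nominal transitions and known uncertainty sets, whose last transition is decided by a three-sided die. Suppose the adversary sees the die at the start of each episode. Then for every learner and every $m\le A^{T-2}/(16T)$, there are a set $\mathcal F$ and an adversary for which the expected regret against the minimax value is at least $m/8$. The minimax value for this $\mathcal F$ is the same whether or not the die is seen.*

## 5 The hard MDPs

### 5.1 Hard families

For a kernel $P$ and a trajectory $\tau=(s_0,a_0,\dots,s_{T-1},a_{T-1})$, let $P(\tau)$ be the product of the transition probabilities along $\tau$.

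A *$(v,\rho)$-hard family* has a kernel $p$, a random seed $b$, and a reward $R_b(s)\in\{0,1\}$ paid at the last stage. All other rewards are zero. For each $\theta$ in a finite set $\Theta$, it has a set of pairs $\mathcal F_\theta$, kernels $P^{\theta,b}$ that agree with $p$ outside $\mathcal F_\theta$, and a set of trajectories $G_\theta$. We require four properties.

- **(a)** $\mathbb E_bP^{\theta,b}(\tau)=p(\tau)$ for all $\theta$ and $\tau$.
- **(b)** For each $\theta$, some deterministic Markov policy avoids $\mathcal F_\theta$ and has expected reward at least $v$.
- **(c)** If $P^{\theta,b}(\tau)>0$ and $R_b(s_{T-1})=1$, then $\tau\in G_\theta$.
- **(d)** Each $\tau$ with $p(\tau)>0$ lies in $G_\theta$ for at most a fraction $\rho$ of all $\theta$.

Environment $\theta$ draws a new seed for each episode. Neither $p$ nor the distribution of the reward function depends on $\theta$.

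**Lemma 1.** *Fix a $(v,\rho)$-hard family with $\rho\le v/4$, and a learner.*

*(i) Let $\epsilon=\frac v4\min\{1,(2m(\alpha+\rho))^{-1/2}\}$. Replace the rewards $R_b(s)$ by Bernoulli variables with means $\frac12+\epsilon R_b(s)$, independent given $b$. Then for some $\theta$,*

$$\bar\Delta(m)\ge\frac{v^2}8\min\Big\{m,\sqrt{\frac m{2(\alpha+\rho)}}\Big\}.$$

*(ii) With the original rewards and $\alpha=0$, for some $\theta$ the learner receives any reward in $m$ episodes with probability at most $m\rho$.*

### 5.2 An MDP that checks claims about a polynomial

Let $\ell$ be the least integer with $A^\ell\ge2T$. Put

$$Q=A^\ell,\qquad n=\lfloor(T-2)/\ell\rfloor,\qquad d=\lceil\log_2T\rceil,$$

and let $\mathbb K$ be the field with $Q$ elements. For $1\le k<2^d$, let $j(k)\in\{1,\dots,d\}$ be one plus the exponent of the largest power of two dividing $k$. This is the Gray code order $1,2,1,3,1,2,1,\dots$.

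**The nominal kernel.** A state holds a point $z\in\mathbb K^d$ and a value $y\in\mathbb K$, both initially zero. There are $n$ rounds of $\ell$ stages each. In round $k$, the learner's $\ell$ actions spell an element $u\in\mathbb K$. The first $\ell-1$ actions are stored deterministically in the state. The last action clears this buffer and causes the move

$$(z,y)\ \longrightarrow\ (z+\lambda e_{j(k)},\ y+\lambda u),\qquad\lambda\text{ uniform on }\mathbb K\setminus\{0\},$$

where $e_j$ is the $j$th unit vector. After round $n$ the state is frozen until stage $T-2$. A fair coin then selects the final state $c\in\{0,1\}$.

**The adversarial pairs.** The parameter is a multilinear polynomial $f:\mathbb K^d\to\mathbb K$ with $f(0)=0$. We read the state as the claim "$f(z)=y$" and call $\kappa=y-f(z)$ its *error*. Since $f$ is affine in each variable, the error after the move is

$$\kappa+\lambda\big(u-\partial_{j(k)}f(z)\big).\tag{1}$$

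As in the sum-check protocol, at most one value of $\lambda$ turns a false claim into a true one. The set $\mathcal F_f$ contains two kinds of pairs:

1. The pairs that end a round with $\kappa\ne0$ and $u\ne\partial_{j(k)}f(z)$. Each has a unique $\lambda^*\ne0$ that makes (1) vanish.
2. The pairs at stage $T-2$ with $\kappa\ne0$.

**The seed.** The seed consists of independent bits $b_0,\dots,b_n$. The bit $b_0$ is fair, and $\Pr(b_k=1)=1/(Q-1)$ for $k\ge1$.

A pair of the first kind in round $k$ uses $\lambda^*$ if $b_k=1$. Otherwise it draws $\lambda$ uniformly from the other $Q-2$ nonzero values. A pair of the second kind moves to $c=b_0$. The reward is

$$R_b(c)=\mathbf 1\{c\ne b_0,\ b_1=\dots=b_n=0\}.$$

The order of the coordinates ensures that each round needs a new guess about $f$.

**Lemma 2.** *Let $z_0,\dots,z_{2^d-1}\in\mathbb K^d$ be such that each $z_k-z_{k-1}$ is a nonzero multiple of $e_{j(k)}$. Then $f\mapsto(f(z_k))_k$ is a bijection from the multilinear polynomials in $d$ variables to $\mathbb K^{2^d}$.*

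**Lemma 3.** *This family is $(1/4,Q^{-n})$-hard.*

### 5.3 A small MDP

The second family uses a random walk in which most steps are fixed in advance. Such walks also appear in extractors for bit-fixing sources [Kamp and Zuckerman, 2007].

Let $A=2$, $\ell=\lceil\log_2T\rceil$, $Q=2^\ell$ and $n=\lfloor(T-1)/\ell\rfloor$. The state holds a counter $y$, initially zero. In each of $n$ rounds, the learner uses $\ell$ actions to name one of $Q$ coins, with a buffer as before. Nominally, every coin adds a uniform random sign to $y$. After round $n$ the state is frozen.

The parameter $\theta\in\{1,\dots,Q\}^n$ names the one stochastic coin of each round. The seed $b$ is uniform on $\{-1,1\}^n$, and all other coins of round $k$ add $b_k$. The reward is

$$R_b(y)=\mathbf 1\Big\{\Big|y-\sum_{k=1}^nb_k\Big|\ge\sqrt n\Big\}.$$

**Lemma 4.** *This family is $(1/12,1/h!)$-hard, where $h=\lceil\sqrt n/2\rceil$.*

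## 6 Learning with audits

The algorithm keeps a set $F$ of pairs that have failed a check, following Lim et al. [2013]. It chooses policies by projected gradient ascent [Zinkevich, 2003] over the occupancy measures compatible with confidence sets, a domain used by Rosenberg and Mansour [2019]. The new ingredient is that the check uses audited rewards, whose selection the adversary cannot influence.

Throughout, $\iota=\log(8Nm/\delta)$ and $K=N/\alpha$. We write $\mathbf 1_x$ for the unit vector of a pair $x$.

### 6.1 Computing a policy

Let $n(x)$ be the number of transitions from $x$ recorded before episode $i$, and $\hat P(\cdot|x)$ their empirical distribution. If $x\in F$ or $x$ is at the last stage, let $\mathcal C_i(x)=\{0\}$. Otherwise let $\mathcal C_i(x)$ be the set of distributions within $\ell_1$-distance $\sqrt{2S\iota/n(x)}$ of $\hat P(\cdot|x)$, or all distributions if $n(x)=0$.

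Let $\mathcal M_i$ be the set of vectors $\mu\ge0$ for which there are $P(\cdot|x)\in\mathcal C_i(x)$ such that

$$\sum_a\mu(t,s,a)\le\nu(t,s)\quad\text{for all }t,s,$$

where $\nu(0,s)=\mathbf 1\{s=s_0\}$ and $\nu(t+1,s')=\sum_{s,a}\mu(t,s,a)P(s'|t,s,a)$. In the variables $\mu(x)$ and $\mu(x)P(s'|x)$, these conditions have a linear description of polynomial size. So projection onto $\mathcal M_i$ is a convex quadratic program.

Given $\mu_i\in\mathcal M_i$ with witnesses $P_i$ and $\nu_i$, the policy $\pi_i$ selects action $a$ with probability $\mu_i(t,s,a)/\nu_i(t,s)$, where $0/0=0$. With the remaining probability it *quits*.

### 6.2 The audited check

For a reward vector $r$, let $W_i(T,\cdot\,;r)=0$ and

$$W_i(t,s;r)=\sum_a\pi_i(a|t,s)\big[r(t,s,a)+P_i(\cdot|t,s,a)\cdot W_i(t+1,\cdot\,;r)\big].$$

This is the value of $\pi_i$ in the model $P_i$. By forward induction, $\pi_i$ executes $x$ in that model with probability $\mu_i(x)$. Hence $W_i(0,s_0;r)=\langle\mu_i,r\rangle$.

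The *residual* of a transition from $x=(t,s,a)$ to $s'$, recorded in episode $i$, is the linear function

$$Y_{i,x}(r)=P_i(\cdot|x)\cdot W_i(t+1,\cdot\,;r)-W_i(t+1,s';r).$$

We set $Y_{i,x}=0$ if no transition from $x$ is recorded in episode $i$.

> Input: $\mathcal S,\mathcal A,T,m,\alpha,\delta$.
>
> Set $F=\emptyset$, $\mu_1=0$, $\eta=K^{-1}\sqrt{T/(2\alpha m)}$, and $n(x)=Z(x)=0$ for all $x$. For $i=1,\dots,m$:
>
> 1. Follow $\pi_i$ until it quits or executes a pair in $F$, and then act arbitrarily. Record each transition from a pair that was selected by $\pi_i$ and is not in $F$.
> 2. If an audit is granted, draw a uniform pair $J$ and set $\hat r_i=Kr_i(J)\mathbf 1_J$. Otherwise set $\hat r_i=0$.
> 3. For each pair $x$ recorded in this episode, update $n(x)$ and $\hat P(\cdot|x)$, and add $Y_{i,x}(\hat r_i)$ to $Z(x)$. Put $x$ in $F$ if $Z(x)>7\sqrt{n(x)KT\iota}+2K\iota$.
> 4. Let $\mu_{i+1}$ be the Euclidean projection of $\mu_i+\eta\hat r_i$ onto $\mathcal M_{i+1}$.

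Figure 1: Learning with audits

### 6.3 Analysis

Theorem 3 rests on two lemmas. The first says that stochastic pairs pass the check. The second says that the residuals account for the whole difference between predicted and collected reward, whatever the adversary does.

**Lemma 5.** *With probability at least $1-3\delta/8$, no pair $x\notin\mathcal F$ is ever put in $F$, and every such pair before the last stage has $p(\cdot|x)\in\mathcal C_i(x)$ for all $i\le m+1$.*

**Lemma 6.** *Let $U_i$ be the reward of episode $i$ from the pairs selected by $\pi_i$, and let*

$$D_i=\langle\mu_i,\hat r_i\rangle-\sum_xY_{i,x}(\hat r_i)-U_i.$$

*Then $D_i\le KT$. Given the earlier episodes and $r_i$, the variable $D_i$ has mean zero and variance at most $3KNT^2$.*

## 7 Conclusion

With fixed rewards, not knowing which transitions are adversarial costs little. With changing rewards and bandit feedback, it can cost as much as having no stochastic transitions at all. The cause is a correlation between transitions and rewards that the learner never collects, and occasional audits are enough to expose it.

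Our fully exponential bound uses quasi-polynomially many states. For i.i.d. environments with two actions and polynomially many states, the number of episodes needed for a small constant regret per episode lies between $2^{\Omega(\sqrt T)}$ and $2^{O(T)}$. We leave this gap open.

## A Proofs for Section 5

### A.1 Proof of Lemma 1

*Proof.* Rewards before the last stage are zero. So by (a), given the earlier episodes, the learner's trajectory has the same law in environment $\theta$ as under $p$.

*Part (i).* We use the change of measure of Auer et al. [2002]. Let $\mathbb P_\theta$ be the law of the learner's observations in environment $\theta$. Let $\mathbb P_0$ be their law when the kernel is $p$ and the final rewards are independent fair bits. Let $M_\theta$ count the episodes whose trajectory lies in $G_\theta$. By (d), the average of $\mathbb E_0M_\theta$ over $\theta$ is at most $m\rho$.

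Under $\mathbb P_\theta$, each newly observed reward bit has conditional mean in $[\frac12,\frac12+\epsilon]$. By (c), the collected bit has conditional mean exactly $\frac12$ when the trajectory is outside $G_\theta$. An audit shows at most one new bit.

Since $\epsilon\le\frac14$, the KL divergence from a fair bit to any of these bits is at most $-\frac12\log(1-4\epsilon^2)\le4\epsilon^2$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le4\epsilon^2(\mathbb E_0M_\theta+\alpha m).$$

By Pinsker's inequality and Jensen's inequality,

$$\frac1{|\Theta|}\sum_\theta\mathbb E_\theta M_\theta\le m\rho+m\epsilon\sqrt{2m(\rho+\alpha)}\le\frac{mv}2.$$

Choose $\theta$ with $\mathbb E_\theta M_\theta\le mv/2$. The learner's expected total reward is at most $m/2+\epsilon mv/2$. The policy in (b) earns at least $m/2+\epsilon mv$, and all of this counts in the benchmark because it avoids $\mathcal F_\theta$. Thus $\bar\Delta(m)\ge\epsilon mv/2$, which is the stated bound.

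*Part (ii).* Now let $\mathbb P_0$ have kernel $p$ and zero rewards. By (c), trajectories outside $G_\theta$ receive no reward in environment $\theta$. So every sequence of $m$ trajectories outside $G_\theta$ has the same probability under $\mathbb P_\theta$ and $\mathbb P_0$. Therefore

$$\mathbb P_\theta(\text{some reward})\le\mathbb P_\theta(M_\theta\ge1)=\mathbb P_0(M_\theta\ge1)\le\mathbb E_0M_\theta.$$

The right side averages to at most $m\rho$ over $\theta$. $\square$

### A.2 Proof of Lemma 2

*Proof.* Both spaces have dimension $2^d$, so it suffices to show that a multilinear $f$ vanishing at all the points is zero. We use induction on $d$, the case $d=0$ being immediate.

The last coordinate changes only at $k=2^{d-1}$. It therefore equals some $\beta$ on the first half of the points and some $\beta'\ne\beta$ on the second half. Also $j(2^{d-1}+k)=j(k)$ for $0<k<2^{d-1}$. So each half, with its last coordinate deleted, satisfies the hypothesis in dimension $d-1$.

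By induction, $f(\cdot,\beta)$ and $f(\cdot,\beta')$ are both the zero polynomial. Since $f$ is affine in its last variable, $f=0$. $\square$

### A.3 Proof of Lemma 3

*Proof.* Write $(z_k,y_k)$ for the state after round $k$. Let $G_f$ be the set of trajectories with $y_k=f(z_k)$ for all $k\le n$.

(a) In the product $P^{f,b}(\tau)$, the factor of round $k$ depends on the seed only through $b_k$, and the factor of the coin only through $b_0$. These bits are independent, so we may average each factor separately.

At an adversarial pair of the first kind, $\lambda^*$ has average probability $1/(Q-1)$. Each other nonzero value has average probability

$$\Big(1-\frac1{Q-1}\Big)\frac1{Q-2}=\frac1{Q-1}.$$

At a pair of the second kind, the outcome $b_0$ is fair. Every factor thus averages to its nominal value.

(b) Consider the Markov policy that spells $u=\partial_{j(k)}f(z)$ in round $k$. By (1) its error is always zero, so it avoids $\mathcal F_f$. Its final coin is independent of the seed. Since $Q\ge2T$ and $n\le T-2$, its expected reward is

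$$v_0:=\frac12\Big(1-\frac1{Q-1}\Big)^n\ge\frac12\Big(1-\frac n{Q-1}\Big)\ge\frac14.$$

(c) Suppose $P^{f,b}(\tau)>0$ and $\tau$ is rewarded. Then $b_1=\dots=b_n=0$. A nonzero error now stays nonzero in every round: either $u=\partial_{j(k)}f(z)$ and the error is unchanged, or the pair is adversarial and $\lambda\ne\lambda^*$.

A nonzero error at stage $T-2$ would force $c=b_0$, which is not rewarded. Hence the error was zero after every round, and $\tau\in G_f$.

(d) Fix $\tau$ with $p(\tau)>0$. Since $n<2^d$, its points $z_0=0,z_1,\dots,z_n$ extend to a sequence as in Lemma 2. For $f$ uniform among the multilinear polynomials with $f(0)=0$, the vector $(f(z_1),\dots,f(z_n))$ is therefore uniform on $\mathbb K^n$. It equals $(y_1,\dots,y_n)$ with probability $Q^{-n}$. $\square$

### A.4 Proof of Lemma 4

*Proof.* Let $G_\theta$ be the set of trajectories that name the stochastic coin in at least $h$ rounds.

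(a) The factor of round $k$ depends on the seed only through $b_k$. These are independent uniform signs.

(b) If the stochastic coin is named in every round, then $X=y-\sum_kb_k$ is a sum of $2n$ independent uniform signs. Thus $\mathbb EX^2=2n$ and $\mathbb EX^4\le3(2n)^2$. The Paley–Zygmund inequality gives $\Pr(X^2\ge n)\ge\frac14\cdot\frac13$.

(c) An adversarial coin contributes zero to $y-\sum_kb_k$. A stochastic coin contributes at most 2 in absolute value. A reward therefore requires at least $h$ stochastic coins.

(d) For a fixed trajectory and uniform $\theta$, the probability of at least $h$ matches is at most $\binom nhQ^{-h}$. This is at most $1/h!$ because $n\le Q$. $\square$

## B Proofs for Section 6

We use the following form of Freedman's inequality [Freedman, 1975]. If $X_1,\dots,X_n$ are martingale differences with $X_j\le B$ and conditional variances at most $\sigma^2$, then with probability at least $1-e^{-\iota}$,

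$$\sum_{j=1}^nX_j\le\sqrt{2n\sigma^2\iota}+\tfrac23B\iota.\tag{2}$$

The audit is independent of the episode. So for any linear function $L$ determined before the audit, averaging over the audit gives

$$\mathbb E\,L(\hat r_i)=L(r_i),\qquad\mathbb E\,L(\hat r_i)^2\le K\sum_{x'}L(\mathbf 1_{x'})^2.\tag{3}$$

Finally, $W_i(t,s;\mathbf 1_{x'})$ is the probability of executing $x'$ from $(t,s)$ in the model $P_i$. These probabilities sum to at most $T$ over $x'$. Hence

$$|Y_{i,x}(\mathbf 1_{x'})|\le1,\qquad\sum_{x'}Y_{i,x}(\mathbf 1_{x'})^2\le2T.\tag{4}$$

### B.1 Proof of Lemma 5

*Proof.* Whether a transition is recorded is decided before its outcome is drawn. The recorded outcomes of a stochastic pair are therefore an initial segment of an i.i.d. sequence.

By Weissman et al. [2003], the empirical distribution of $n$ samples on $S$ points has $\ell_1$-error at least $\epsilon$ with probability at most $2^Se^{-n\epsilon^2/2}$. For $\epsilon=\sqrt{2S\iota/n}$ this is at most $2e^{-\iota}$. So, except with probability $2Nme^{-\iota}=\delta/4$, all confidence radii of stochastic pairs are valid.

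Fix a stochastic pair $x$ at stage $t$. If its $j$th recorded transition occurs in episode $i$, put

$$B_j=\big(P_i(\cdot|x)-p(\cdot|x)\big)\cdot W_i(t+1,\cdot\,;r_i),\qquad X_j=Y_{i,x}(\hat r_i)-B_j.$$

If there is no such transition, put $X_j=0$.

By (3), $X_j$ has mean zero given everything up to the moment before this transition, including $r_i$. A pair is executed at most once per episode, so the $X_j$ are martingale differences. By (3) and (4), they are at most $K+T\le2K$ and have conditional variance at most $2KT$.

Apply (2) for every stochastic pair and every $n\le m$. Except with probability $\delta/8$,

$$\sum_{j\le n}X_j\le2\sqrt{nKT\iota}+2K\iota.$$

When the radii are valid, $B_1\le T$ and $B_j\le T\sqrt{2S\iota/(j-1)}$ for $j\ge2$, because $W_i(\cdot,\cdot\,;r_i)$ takes values in $[0,T]$. Since $ST\le K$,

$$\sum_{j\le n}B_j\le3T\sqrt{2Sn\iota}\le3\sqrt2\,\sqrt{nKT\iota}.$$

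As $2+3\sqrt2<7$, the sum $Z(x)=\sum_j(X_j+B_j)$ never exceeds its threshold. $\square$

### B.2 Proof of Lemma 6

*Proof.* Condition on the earlier episodes and on $r_i$. Let $L(r)=\langle\mu_i,r\rangle-\sum_xY_{i,x}(r)$, so that $D_i=L(\hat r_i)-U_i$.

Let $I_t$ indicate that the learner is still following $\pi_i$ on arrival at stage $t$, with $I_T=0$. Let $I'_t$ indicate that $\pi_i$ then selects an action. Averaging over this selection,

$$\mathbb E\big[I_tW_i(t,s_t;r_i)\big]=\mathbb E\Big[I'_t\Big(r_i(x_t)+P_i(\cdot|x_t)\cdot W_i(t+1,\cdot\,;r_i)\Big)\Big].$$

If the selected pair is in $F$ or at the last stage, then $P_i(\cdot|x_t)=0$ and $I_{t+1}=0$. Otherwise its transition is recorded and $I_{t+1}=1$. In both cases the right side equals

$$\mathbb E\big[I'_tr_i(x_t)+Y_{i,x_t}(r_i)+I_{t+1}W_i(t+1,s_{t+1};r_i)\big].$$

This step makes no assumption on how $s_{t+1}$ was chosen. Summing over $t$ gives $\mathbb EL(r_i)=\mathbb EU_i$. By (3), $\mathbb ED_i=0$.

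At most $T-1$ transitions are recorded, so (4) gives $|L(\mathbf 1_{x'})|\le T$. Thus $D_i\le KT$, and by (3),

$$\mathbb ED_i^2\le2KNT^2+2T^2\le3KNT^2.\qquad\square$$

## C Proofs for Section 4

### C.1 Proof of Theorem 1

*Proof.* Use the family of Section 5.2. By the choice of $\ell$, we have $A^{\ell-1}<2T$ and $Q<2AT$. Each stage has at most

$$Q^{d+1}A^{\ell-1}\le Q^{d+2}\le(2AT)^{\log_2T+3}$$

states. Since $T\ge8$, we have $2^{T-2}\ge2T$. Hence $n\ge1$ and $Q^{-n}\le1/16$, so Lemmas 1 and 3 apply with $v=1/4$.

Finally, $n\ell\ge T-2-(\ell-1)$, which gives $Q^{-n}\le2T/A^{T-2}$. The statements about the learner's knowledge and the law of the trajectories follow from the definition of a hard family. $\square$

### C.2 Proof of Theorem 2

*Proof.* Use the family of Section 5.3. Each stage has at most $(2n+1)2^{\ell-1}$ states, which is at most $T^2$ for large $T$.

By Stirling's formula, $\log_2h!=(\frac14+o(1))\sqrt{T\log_2T}$. So $1/h!\le2^{-\sqrt T}\le1/48$ for large $T$. Apply Lemmas 1 and 4 with $v=1/12$. $\square$

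### C.3 Proof of Theorem 3

*Proof.* Let $\Gamma=NT\sqrt{m\iota/\alpha}$. If $\alpha m<N^2\iota$, then $\Delta(m)\le Tm\le\Gamma$. So assume $\alpha m\ge N^2\iota$, which implies $NK\iota\le\Gamma/T$.

The learner's reward in episode $i$ is at least $U_i$. Thus, for every $\pi$,

$$\Delta_\pi(m)\le\sum_i\langle\mu^\pi,r_i-\hat r_i\rangle+\sum_i\langle\mu^\pi-\mu_i,\hat r_i\rangle+\sum_iD_i+\sum_xZ(x),\tag{5}$$

where $Z(x)$ is its final value. We bound the four terms for all $\pi$ at once.

*First term.* For each $x$, the differences $r_i(x)-\hat r_i(x)$ are at most 1 and have conditional variance at most $K$. Apply (2) to every $x$ and use $\|\mu^\pi\|_1\le T$. Except with probability $\delta/8$, the term is at most $T(\sqrt{2mK\iota}+\iota)\le2\Gamma$.

*Second term.* On the event of Lemma 5, $\mu^\pi\in\mathcal M_i$ for all $i$. As witness, take $p(\cdot|x)$ at stochastic pairs and any element of $\mathcal C_i(x)$ at adversarial pairs. The constraints hold because all the flow of $\mu^\pi$ into a state comes from stochastic pairs.

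Projection does not increase the distance to $\mu^\pi$, so

$$2\eta\langle\mu^\pi-\mu_i,\hat r_i\rangle\le\|\mu_i-\mu^\pi\|_2^2-\|\mu_{i+1}-\mu^\pi\|_2^2+\eta^2\|\hat r_i\|_2^2.$$

By the Chernoff bound there are at most $2\alpha m$ audits, except with probability $e^{-\alpha m/3}\le\delta/8$. Summing over $i$, the term is at most

$$\frac T{2\eta}+\eta K^2\alpha m=N\sqrt{2Tm/\alpha}\le\Gamma.$$

*Third term.* By Lemma 6 and (2), except with probability $\delta/8$, it is at most $\sqrt6\,\Gamma+\frac23KT\iota\le3\Gamma$.

*Fourth term.* The value $Z(x)$ changes by at most $K$ per episode and is frozen once it exceeds its threshold. So $Z(x)\le7\sqrt{n(x)KT\iota}+3K\iota$ for every pair, adversarial or not. Since $\sum_xn(x)\le Tm$, the Cauchy–Schwarz inequality gives

$$\sum_xZ(x)\le7\sqrt{KT\iota}\sqrt{NTm}+3NK\iota\le10\Gamma.$$

The right side of (5) is therefore at most $16\Gamma$. The failure probabilities sum to at most $3\delta/4$. $\square$

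### C.4 Proof of Corollary 1

*Proof.* The lower bound follows from Theorem 1, after adding unreachable states, because $2(\alpha+\rho)\le4TA^2(\alpha+A^{-T})$.

For the upper bound, the regret is always at most $Tm$. If $\alpha\ge A^{-T}$, apply Theorem 3 with $\delta=1/m$. This gives $\bar\Delta(m)\le17NT\sqrt{(m/\alpha)\log(8Nm^2)}$, and $1/\alpha\le2/(\alpha+A^{-T})$.

If $\alpha<A^{-T}$, ignore the audits and run exponential weights over the $A^{ST}$ deterministic Markov policies. A bound of this type for fully adversarial transitions is given by Schlisselberg et al. [2026]. We include the argument, which is that of Auer et al. [2002].

Let $w_i$ be the distribution over policies in episode $i$, and let $w_i[\tau]$ be the mass of the policies consistent with a trajectory $\tau$. After observing $\tau$ with total reward $G$, give each consistent policy the estimated loss $\hat L_i(\pi)=(T-G)/w_i[\tau]$. Give all other policies zero.

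Condition on the earlier episodes and $r_i$. Let $\gamma_i(\tau)$ be the product of the environment's conditional transition probabilities along $\tau$, so that $\tau$ has probability $w_i[\tau]\gamma_i(\tau)$. The estimate $\hat L_i(\pi)$ is unbiased for the loss that $\pi$ would incur in this episode. That loss has mean at most $T-\langle\mu^\pi,r_i\rangle$.

For each action sequence, $\gamma_i$ sums to one over the state sequences. Hence

$$\mathbb E\sum_\pi w_i(\pi)\hat L_i(\pi)^2\le T^2\sum_\tau\gamma_i(\tau)=T^2A^T.$$

The standard bound for exponential weights with nonnegative losses and rate $\eta'$ gives

$$\bar\Delta(m)\le\frac{ST\log A}{\eta'}+\frac{\eta'}2mT^2A^T.$$

For the best $\eta'$ this equals $T\sqrt{2mA^TST\log A}$, which is at most $2T\sqrt{Nm/(\alpha+A^{-T})}$. $\square$

### C.5 Proof of Corollary 2

*Proof.* Add one stage to the MDP of Section 5.2, with a goal state of reward 1 and a second state of reward 0. All other rewards are zero. Let $v_0\ge1/4$ be as in Section A.3.

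In each episode, roll a die $V\in\{0,1,\bot\}$ with $\Pr(V=0)=\Pr(V=1)=v_0$. State $c$ moves to the goal exactly when $V=c$. If the die is unseen, this is an ordinary stochastic transition with success probability $v_0$. Let the uncertainty set of each pair consist of all distributions on its nominal support, and let the adversarial set be $\mathcal F_f$.

The policy of Section A.3(b) earns $v_0$ against every adversary. An adversary that uses the nominal kernel holds every policy to $v_0$. So the minimax value is $v_0$, whether or not the die is seen.

An adversary that sees $V$ draws the seed $b$ conditionally on the event that $R_b(c)=\mathbf 1\{V=c\}$ for both values of $c$. The three such events have probabilities $v_0$, $v_0$ and $1-2v_0$, so $b$ has its original law. The adversary then uses $P^{f,b}$.

The learner now faces exactly the environment of Lemma 1(ii). For some $f$, its expected total reward is at most $m^2Q^{-n}$, which is at most $m/8$ when $m\le A^{T-2}/(16T)$. Its expected regret is therefore at least $mv_0-m/8\ge m/8$. $\square$
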